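# COVERAGE OF BAYES INTERVALS FROM A MARKOV ADDITIVE PROCESS

Claude

*Autonomous unpublished manuscript*

The Dirichlet posterior for the transition probabilities of a Markov renewal process remains valid for a Markov additive process with increments of either sign, observed until one of its $d$ additive components exceeds a level. We determine how much frequentist coverage this extension can cost. Fix a transition probability $p\in(0,1)$. The worst large-sample probability that its $1-\alpha$ posterior interval misses $p$, over all finite state spaces, increment laws and levels, is of exact order $\min\{1,d\alpha\sqrt{\log(1/\alpha)}\}$ for $\alpha\le1/2$. The constants depend only on $p$. A three-state example attains this order. The matching bound is a Gaussian tail inequality for a binomial statistic at the first passage time of an arbitrary perturbed random walk.

*Key words and phrases.* Markov additive process, Dirichlet prior, optional stopping, first passage time, concentration function.

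**1. Introduction.** Phelan (1990) showed that Dirichlet times Beta process priors are conjugate for a Markov renewal process observed over $[0,t]$, although the number of observed transitions depends on the data. In closing he proposed Bayesian confidence sets, and he named the Markov additive processes of Çinlar (1972) as a direction for generalization. For the transition probabilities, the posterior extends to those processes unchanged. This paper finds how far its intervals can then be trusted in repeated sampling.

Let $z$ be the upper $\alpha/2$ point of the normal law. For Markov renewal processes, the worst large-sample error of a $1-\alpha$ interval is $\alpha$. For Markov additive processes with $d$ components, our main result places it between

$$1-(1-\alpha)(1-e^{-z^2/2})^d\qquad\text{and}\qquad Cde^{-z^2/2},$$

where $C$ depends only on the probability being estimated. Thus one signed component can lower the coverage of a 95% interval to about 81%, and the ratio of true to nominal error is unbounded as $\alpha\to0$. Yet no choice of state space or increment laws, however heavy their tails, produces a larger order of error.

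Earlier work lies on either side of this question. Anscombe (1952) obtains asymptotic normality when the random sample size is asymptotically deterministic; Gut (2009) surveys first passage times from this point of view. Siegmund (1978) and Woodroofe (1986) study inference under specified families of stopping rules, and Rosenbaum and Rubin (1984) show that the calibration of Bayes intervals is sensitive to the rule. For unrestricted stopping times, the law of the iterated logarithm makes the coverage zero [Robbins (1952)]. Bounds that hold for all such times must therefore carry an iterated logarithm; see Shin, Ramdas and Rinaldo (2019).

In our problem the sample size can be spread over arbitrarily many orders of magnitude, and the additive component can depend on the transitions in an arbitrary way. We know of no earlier bound that is uniform over this class. That bound is the principal contribution. The example showing it to be sharp adapts the one-sided probability ratio test of Wald (1947).

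Our approach has two parts. A ladder-epoch argument shows that the stopping rule is sensitive to the transition probability on only $O(\log z)$ dyadic ranges of sample sizes. On those ranges, the error is governed by the time that a random walk can spend near a parabola. Up to a constant, no walk spends more time there than a tangent line does.

Section 2 defines the model and reduces it to independent cycles. Section 3 states the results, proves four propositions and combines them. Section 4 treats nonnegative increments and records some consequences.

## 2. Markov additive processes and the posterior.

2.1. *The model.* Let $E=\{1,\dots,m\}$. Let $(J_n,S_n)$, $n\ge0$, take values in $E\times R^d$, with $J_0$ fixed and $S_0=0$, and put $X_n=S_n-S_{n-1}$. Given the past and $J_n=i$, the variables $J_{n+1}$ and $X_{n+1}$ are independent, with laws $(p_{ij})_{j\in E}$ and $\phi_i$. The $\phi_i$ are arbitrary distributions on $R^d$. For $t>0$ define

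$$N(t)=\sup\{n:\text{ every coordinate of }S_0,\dots,S_n\text{ is at most }t\}.$$

When $N(t)<\infty$, we observe $N(t)$ and $(J_n,S_n)$, $n\le N(t)$. Phelan's scheme is the case of one component with nonnegative increments.

Give the rows of the transition matrix independent Dirichlet priors with parameters $(\beta_{ij})$. Independently, give $(\phi_i)$ any prior. Conditionally on $J_0,\dots,J_n$, the increments $X_1,\dots,X_{n+1}$ are independent of the matrix, and they determine whether $N(t)=n$. Hence the Dirichlet parameters are updated by the transition counts, as in Theorem 3.1 of Phelan (1990).

We label the transition of interest $1\to2$. Its true probability $p=p_{12}\in(0,1)$ is fixed, as are the positive numbers $\beta=\beta_{12}$ and $\beta'=\sum_{j\ne2}\beta_{1j}$. Suppose that $\tau$ transitions out of state 1 are observed, of which $x$ lead to state 2. The posterior of $p_{12}$ is then $\mathrm{Beta}(\beta+x,\beta'+\tau-x)$. Let $I_\alpha$ be its equal-tailed $1-\alpha$ interval, and put

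$$v=p(1-p),\qquad Z=(x-p\tau)/\sqrt{v\tau}.$$

The Beta law is asymptotically normal and stochastically increasing in $x$. So, for $z'<z<z''$ and all sufficiently large $\tau$,

$$|Z|\le z'\ \Rightarrow\ p\in I_\alpha,\qquad |Z|\ge z''\ \Rightarrow\ p\notin I_\alpha.\tag{2.1}$$

Theorem 3.1 below uses only this property. It therefore applies equally to the posterior mean plus or minus $z$ posterior standard deviations.

DEFINITION 2.1. The worst large-sample error is

$$e_d(\alpha)=\lim_{n_0\to\infty}\ \sup\ P\big(N(t)<\infty,\ \tau>n_0,\ p\notin I_\alpha\big).$$

The supremum is over $m$, $J_0$, $t$, the laws $\phi_i$ on $R^d$ and the transition matrices with $p_{12}=p$.

2.2. *Cycles.* The state space can be removed from the problem.

DEFINITION 2.2. A *cycle model* consists of a real level $t$ and independent, identically distributed triples $(\xi_k,W_k,\eta_k)$ in $\{0,1\}\times R\times(-\infty,\infty]$ with $P(\xi_k=1)=p$. The dependence within a triple is arbitrary. We write $\zeta_k=(\xi_k-p)/\sqrt v$ and

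$$T_n=\sum_{k\le n}W_k,\qquad \Xi_n=\sum_{k\le n}\zeta_k,\qquad \tau=\inf\{n\ge1:T_{n-1}+\eta_n>t\}.$$

In the Markov additive process, let $\sigma_1<\sigma_2<\cdots$ be the indices $n$ with $J_{n-1}=1$. For one coordinate $S^c$ of $S$, set

$$\xi_k=1(J_{\sigma_k}=2),\qquad W_k=S^c_{\sigma_{k+1}}-S^c_{\sigma_k},\qquad \eta_k=\max_{\sigma_k<n\le\sigma_{k+1}}S^c_n-S^c_{\sigma_k}.$$

If $\sigma_{k+1}=\infty$, put $W_k=0$ and $\eta_k=\infty$, and continue the sequence with independent copies.

Work on $\{\sigma_1\le N(t)\}$, and condition on the history through $J_{\sigma_1-1}$ and $S_{\sigma_1}$. By the strong Markov property, the triples form a cycle model with level $t-S^c_{\sigma_1}$. If $\tau^c$ denotes its passage time, the observed counts satisfy

$$\tau=\min_{c\le d}\tau^c,\qquad Z=\Xi_\tau/\sqrt\tau.\tag{2.2}$$

**3. Coverage.** We can now state the main result.

THEOREM 3.1. *There is a constant $C$, depending only on $p$, such that for all $d\ge1$ and $0<\alpha<1$,*

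$$1-(1-\alpha)(1-e^{-z^2/2})^d\ \le\ e_d(\alpha)\ \le\ Cde^{-z^2/2}.$$

*The lower bound is approached by processes with three states, finitely supported increments and $N(t)<\infty$ almost surely.*

Since $e^{-z^2/2}\sim\alpha\sqrt{\pi\log(1/\alpha)}$ as $\alpha\to0$, this gives the order stated in the abstract. The upper bound follows from a statement about random walks.

THEOREM 3.2. *There is a constant $C$, depending only on $p$, with the following property. For every $z>0$ there is $n_0=n_0(p,z)$ such that, in every cycle model,*

$$P\big(n_0<\tau<\infty,\ \Xi_\tau\ge z\sqrt\tau\big)\le Ce^{-z^2/2}.$$

In the proofs, $c$ and $C$ are positive constants that depend at most on $p$. We may assume $z\ge2$. We take $n_0$ to be a power of 2 that is large in terms of $p$ and $z$.

Put $\Psi(\theta)=\log Ee^{\theta\zeta_1}$. Let $P_\theta$ be the law with density $\exp\{\theta\Xi_n-n\Psi(\theta)\}$ on the first $n$ cycles. A *scale* is a power of 2, say $N$, with $N\ge n_0$. We say that $\tau$ lies in this scale if $N<\tau\le2N$.

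The first proposition discards all but a few scales.

PROPOSITION 3.1. *For each cycle model there is a set $\mathcal N$ of at most $C\log z$ consecutive scales such that*

$$P\big(\tau\text{ lies in a scale outside }\mathcal N,\ \Xi_\tau\ge z\sqrt\tau\big)\le Ce^{-z^2/2}.$$

PROOF. *Step 1: a measure of sensitivity.* Fix a scale $N$ and $0\le\theta\le z/\sqrt N$. Define the nondecreasing functions

$$f_n(y)=P_\theta\Big(y+\max_{1\le k\le n}(T_{k-1}+\eta_k)>t\Big),\qquad f_0=0,$$

and put

$$H_n(\theta)=\sum_{k\le n}E_\theta\big[\,|f_{n-k}(T_k)-f_{n-k}(T_{k-1})|;\ \tau>k\big].$$

The derivative of $P_\theta(\tau\le n)$ is $\sum_{k\le n}E_\theta[(\zeta_k-E_\theta\zeta_k)1(\tau\le n)]$. In the $k$th term, condition on the first $k$ cycles. From the conditional probability subtract $1(\tau<k)+1(\tau\ge k)f_{n-k}(T_{k-1})$, which is independent of $\zeta_k$. Since $\zeta_k$ is bounded, this gives

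$$\Big|\frac{\partial}{\partial\theta}P_\theta(\tau\le n)\Big|\le C\{1+H_n(\theta)\}.\tag{3.1}$$

Let $G$ be independent of the cycles, with $P(G\ge n)=(1-1/N)^n$ for $n\ge0$. Put

$$f=Ef_G,\qquad F=f(0)=P_\theta(\tau\le G),\qquad A=A(N,\theta)=N^{-1/2}EH_G(\theta).$$

All the $f_n$ are nondecreasing, so

$$A\sqrt N=E_\theta\sum_{1\le k\le G,\ k<\tau}|f(T_k)-f(T_{k-1})|.\tag{3.2}$$

Let $\kappa=P_\theta(T_k\le0\text{ for all }k\le G)$. We claim that

$$A^2\le F(1-F),\qquad A\le\frac{2}{\kappa\sqrt N},\qquad A\le2\kappa\sqrt N.\tag{3.3}$$

The differences in (3.2) are increments of the martingale obtained by conditioning $1(\tau\le G)$ on the first $k$ cycles and on $G\wedge k$. The total variance of this martingale is $F(1-F)$, and $EG\le N$. The Cauchy–Schwarz inequality gives the first bound. [This is the device used by O'Donnell and Servedio (2007) to bound influences.]

Next write $f=\int_0^11(f>u)\,du$. It follows that (3.2) is at most the supremum, over upper half-lines, of the expected number of entrances and exits of $T$ by time $G$. Whenever the walk is outside the half-line, it stays outside through time $G$ with probability at least $\kappa$. The expected number of entrances and exits is thus at most $2(1-\kappa)/\kappa+1\le2/\kappa$. This is the second bound. By symmetry, that number is also at most $2/\hat\kappa$, where $\hat\kappa=P_\theta(T_k\ge0\text{ for all }k\le G)$.

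Call $k\ge0$ a *ladder epoch* if $T_k>T_l$ for all $0\le l<k$, and let $\Lambda_n$ count the ladder epochs in $[0,n]$. Then $\Lambda_G$ is geometric with mean $1/\kappa$. Reversing the order of the increments, as in Feller (1971), Chapter XII, we get

$$1/\kappa=\sum_{n\ge0}(1-1/N)^nP_\theta(T_1>0,\dots,T_n>0)\le N\hat\kappa.$$

The third bound follows.

*Step 2: two distant scales cannot both be sensitive.* Take a second scale $N'\ge N$ and $0\le\theta'\le z/\sqrt{N'}$, with corresponding quantities $A',F',\kappa',G'$. We show that

$$(AA')^{11}\le Cz^6\sqrt{N/N'}.\tag{3.4}$$

Assume $A>0$, and put $b=\lceil N/z^2\rceil$. On $b$ cycles, each of $P_\theta$ and $P_{\theta'}$ has a density with respect to the other whose second moment is at most $\exp\{Cb(\theta-\theta')^2\}\le C$. Hence $P_{\theta'}(O)\ge cP_\theta(O)^2$ for events $O$ determined by these cycles. Also $P(G\ge b)\ge1/4$ and $E_\theta\Lambda_G^2\le2/\kappa^2$. Therefore

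$$E_{\theta'}\Lambda_b\le C(E_\theta\Lambda_b^2)^{1/2}\le C/\kappa\le C\sqrt N/A.\tag{3.5}$$

Let

$$Y=\max_{0\le k\le b}T_k,\qquad Y^*=\max_{1\le k\le b}(T_{k-1}+\eta_k),\qquad r=\lceil2z^2/F\rceil,\qquad\delta=F/(8r).$$

Choose $y\ge0$ with $P_\theta(Y>y)\le\delta\le P_\theta(Y\ge y)$. Choose $y^*\le\infty$ in the same way for $Y^*$. Since $P(G>rb)\le F/2$, we have $P_\theta(\tau\le rb)\ge F/2$. This forces $ry+y^*>t$, because otherwise a union bound over $r$ blocks would give $P_\theta(\tau\le rb)\le2r\delta=F/4$.

Under $P_{\theta'}$, run successive trials of $b$ cycles each. The first begins at time 0. Each later trial begins at the first ladder epoch, if there is one, at or after the end of its predecessor. Each trial raises the starting level of the next by at least its own value of $Y$. So passage has occurred once $r$ trials with $Y\ge y$ have been followed by a trial with $Y^*\ge y^*$.

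Each of these two outcomes has conditional probability at least $c\delta^2$. The expected number of trials that begin before $\tau$ is therefore at most

$$C(r+1)/\delta^2\le Cz^6F^{-5}\le Cz^6A^{-10}.$$

These trials contain all ladder epochs before $\tau$. By (3.5),

$$E_{\theta'}\Lambda_{\tau-1}\le Cz^6A^{-11}\sqrt N.$$

Decomposing $\{\tau>G'\}$ according to the last ladder epoch in $[0,G']$ gives $1-F'\le\kappa'E_{\theta'}\Lambda_{\tau-1}$. By (3.3), then, $A'^3\le2E_{\theta'}\Lambda_{\tau-1}/\sqrt{N'}$. Since $A'\le1$, this proves (3.4).

Choose $(N_*,\theta_*)$ at which $A$ is at least half its supremum, and write $\bar A(N)=\sup_\theta A(N,\theta)$. By (3.4),

$$\bar A(N)^{22}\le Cz^6\min(N/N_*,N_*/N)^{1/2}.$$

Let $\mathcal N$ consist of the scales with $|\log(N/N_*)|\le C_1\log z$. For a large enough constant $C_1$,

$$\sum_{N\notin\mathcal N}\bar A(N)\le z^{-2}.\tag{3.6}$$

*Step 3: change of measure.* The remaining scales form at most two runs. By monotone convergence it suffices to treat a finite run. Divide each of its intervals $(N,2N]$ into $\lceil z\rceil$ nearly equal parts, with integer endpoints $\nu_0<\dots<\nu_q$ in all. Put $\theta_k=z/\sqrt{\nu_k}$. We shall choose integers $l_k\in(\nu_{k-1},\nu_k]$ for $1\le k\le q$, and we set $l_0=\nu_0$ and $l_{q+1}=\nu_q$.

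If $l_k<\tau\le l_{k+1}$, then $\tau/\nu_k=1+O(1/z)$. If also $\Xi_\tau\ge z\sqrt\tau$, then

$$\theta_k\Xi_\tau-\tau\Psi(\theta_k)\ge\frac{z^2}2-\frac{z^2}2\big(\sqrt{\tau/\nu_k}-1\big)^2-\frac{Cz^3}{\sqrt{n_0}}\ge\frac{z^2}2-C.$$

The probability to be bounded is thus at most $Ce^{-z^2/2}$ times

$$\sum_{k=0}^qP_{\theta_k}(l_k<\tau\le l_{k+1})\le1+\sum_{k=1}^q\big|P_{\theta_{k-1}}(\tau\le l_k)-P_{\theta_k}(\tau\le l_k)\big|.\tag{3.7}$$

Suppose $(\nu_{k-1},\nu_k]\subset(N,2N]$. Then $\theta_{k-1}-\theta_k\le C/\sqrt N$. Since $P(G=n)\ge c/N$ for $n\le2N$, the average of $H_n(\theta)$ over $n\in(\nu_{k-1},\nu_k]$ is at most $Cz\sqrt N\bar A(N)$. Integrating (3.1) over $[\theta_k,\theta_{k-1}]$, we can choose $l_k$ so that the $k$th difference in (3.7) is at most $C\{N^{-1/2}+z\bar A(N)\}$.

There are $\lceil z\rceil$ differences per scale. By (3.6), their total is at most $C(z/\sqrt{n_0}+1)\le C$. □

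The next two propositions use two standard facts. For a real variable $X$ with independent copy $X'$, write

$$Q(X;h)=\sup_yP(y\le X\le y+h),\qquad \rho(X;h)=E\min\{1,(X-X')^2/h^2\},$$

and put $\rho(X;0)=P(X\ne X')$. The first fact is the inequality of Esseen (1968): for independent copies of $X$ and $h>0$,

$$Q(X_1+\dots+X_n;h)\le C\{n\rho(X;h)\}^{-1/2}.\tag{3.8}$$

For the second, truncate $X$ at distance $h\ge0$ from a median, and use $P(|X-\operatorname{med}X|>u)\le2P(|X-X'|>u)$. This gives a constant $\mu$ and a decomposition

$$X=\mu+X^\circ+X^\bullet,\quad EX^\circ=0,\quad \operatorname{Var}X^\circ\le2h^2\rho(X;h),\quad P(X^\bullet\ne0)\le2\rho(X;h).\tag{3.9}$$

We now show that a long block of cycles depends almost linearly on its number of successes.

PROPOSITION 3.2. *For a block of $b$ cycles, put*

$$g=\frac{\xi_1+\dots+\xi_b-\lfloor pb\rfloor}{\sqrt{vb}},\qquad \Delta=T_b,\qquad \Delta^*=\max_{1\le k\le b}(T_{k-1}+\eta_k).$$

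*There are numbers $\varepsilon_b\to0$, depending only on $p$, with the following property. In every cycle model there are constants $a\in R$ and $w\ge0$ and, on an enlarged space, a pair $(D,D^*)$ independent of $g$, such that with probability at least $1-\varepsilon_b$,*

$$|\Delta-D-ag|\le w,\qquad D^*-|ag|-w\le\Delta^*\le D^*+|ag|+w.$$

*Moreover, either $w=0$ or $Q(D;w)\le\varepsilon_b$.*

PROOF. For $k\le b$ and $i=0,1$, take independent pairs $(W_k^i,\eta_k^i)$ with the law of $(W,\eta)$ given $\xi=i$. Independently take a uniform permutation $\pi$ of $\{1,\dots,b\}$ and a binomial $(b,p)$ variable $x$.

Configuration $y$ uses the pairs of type 1 at $\pi(1),\dots,\pi(y)$ and those of type 0 elsewhere. Configuration $x$ has the law of the block. Let $(D,D^*)$ be the value of $(\Delta,\Delta^*)$ in configuration $x_0=\lfloor pb\rfloor$. This pair is independent of $x$.

Let $w$ be the least $h\ge0$ with $\rho(W^0;h)+\rho(W^1;h)\le b^{-5/6}$. If $w>0$, equality holds by continuity. The sum $D$ has at least $cb$ terms of each type, so (3.8) then gives $Q(D;w)\le Cb^{-1/12}$.

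With probability tending to 1, $|x-x_0|\le b^{2/3}$. The two configurations differ at $|x-x_0|$ places. Up to a common sign, their partial sums differ by partial sums of the independent variables $W_k^1-W_k^0$ over these places.

Apply (3.9) to both types with $h=w$, and let $\mu$ be the difference of the two constants. By Kolmogorov's inequality, outside an event of probability at most $4b^{-1/6}$, each such partial sum is within $w$ of $\mu$ times its number of terms. Put $a=\mu\sqrt{vb}$. Then the assertion about $\Delta$ holds, and all partial sums of the two configurations differ by at most $|ag|+w$.

Finally, condition on $x$ and on either configuration. The changed places form a uniform subset of its successes or of its failures. So, outside an event of probability $O(b^{-1/3})$, they include the first maximizing index of neither configuration. At an unchanged place the values of $\eta$ agree. The assertion about $\Delta^*$ follows. □

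The third proposition bounds the time a walk spends near a parabola.

PROPOSITION 3.3. *Let $R_l$, $l\ge0$, be any real random walk. For powers of 2 with $L\ge2n$, put*

$$U(L,n)=\sup_y\sum_{j=n}^{2n-1}P\Big(\big|R_{jL/n}+\sqrt{jL/n}-y\big|\le\sqrt L/n\Big).$$

*For every finite set $\mathcal L$ of such $L$,*

$$\sum_{L\in\mathcal L}U(L,n)\le C\big(n^{1/2}+|\mathcal L|\,n^{7/16}\big).$$

PROOF. Let $X$ be a step of the walk, let $\chi$ be its characteristic function, and put $h=\sqrt L/n$. Since $1(|u|\le1)\le C\int_{-1}^1(1-|\lambda|)e^{i\lambda u}d\lambda$,

$$U(L,n)\le C\int_{-1}^1\Big|\sum_{j=n}^{2n-1}\chi(\lambda/h)^{jL/n}e^{i\lambda\sqrt{jn}}\Big|\,d\lambda.$$

We use van der Corput's estimate [Titchmarsh (1986), Theorem 5.9]. It states that if a real function $f$ satisfies $\epsilon\le|f''|\le3\epsilon$ on an interval of length at most $n$, where $\epsilon\le1$, then the sum of $e^{if(j)}$ over that interval is $O(n\epsilon^{1/2}+\epsilon^{-1/2})$.

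The argument of $\chi$ adds only a linear term to our phase, so $\epsilon$ is of order $|\lambda|/n$. Summation by parts handles the decreasing modulus and gives

$$U(L,n)\le C\sqrt n\int_{-1}^1|\chi(\lambda/h)|^L|\lambda|^{-1/2}d\lambda\le C\sqrt{nq},\qquad q=\int_{-1}^1|\chi(\lambda/h)|^Ld\lambda.$$

The second inequality follows by splitting the integral at $|\lambda|=q$.

Now $|\chi(\lambda/h)|^L$ is the characteristic function of $Y=(R_{L/2}-R'_{L/2})/h$, where $R'$ is an independent copy of $R$. Integrating against $1-|\lambda|/2$ on $[-2,2]$ gives $q\le CE(\sin^2Y/Y^2)\le CQ(R_{L/2};h)$. By (3.8),

$$U(L,n)\le C\sqrt n\min(1,u_L^{-1/4}),\qquad u_L=L\rho(X;\sqrt L/n).\tag{3.10}$$

Thus $U(L,n)\le Cn^{7/16}$ whenever $u_L>n^{1/4}$. If other members of $\mathcal L$ remain, let $L_*$ be the largest, and apply (3.9) with $h=\sqrt{L_*}/n$. We get

$$\operatorname{Var}X^\circ\le2n^{-7/4},\qquad P(X^\bullet\ne0)\le2n^{1/4}/L_*.$$

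Fix $L\le L_*$, and again write $h=\sqrt L/n$. Among the first $2L$ steps, let $\nu$ count those with $X^\bullet\ne0$, and let $V$ be the largest absolute partial sum of the $X^\circ$. Then $E(1+\nu)^2\le Cn^{1/2}$. By Doob's inequality, $E(1+V/h)^2\le Cn^{1/4}$.

Suppose $|\mu|\sqrt L\notin[1/4,1]$. Then $\mu l+\sqrt l$ is monotone on $[L,2L]$, and it changes by at least $ch$ when $l$ increases by $L/n$. Between two steps with $X^\bullet\ne0$, therefore, at most $C(1+V/h)$ indices $j$ satisfy the condition defining $U$. Hence

$$U(L,n)\le CE\{(1+\nu)(1+V/h)\}\le Cn^{3/8}.$$

At most five powers of 2 have $|\mu|\sqrt L\in[1/4,1]$. For these we use (3.10). □

The last proposition concerns a standard Brownian motion $B$ and an arbitrary fixed boundary. Let $K$ be the power of 2 in $[z^2,2z^2)$, and put $\gamma(s)=z\sqrt s$. Let $\psi$ map a finite set $\mathcal T\subset(K,2K]$ into $[-\infty,\infty]$.

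Let $O^+$ be the event that some $\sigma\in\mathcal T$ satisfies $B_\sigma\ge\gamma(\sigma)-1$ and

$$B_\sigma\ge\psi(\sigma)-1,\qquad B_s\le\psi(s)+1\quad\text{for all }s\in\mathcal T,\ s<\sigma.$$

Define $O^-$ in the same way, with the displayed conditions replaced by $B_\sigma\le\psi(\sigma)+1$ and $B_s\ge\psi(s)-1$.

Bisect $(K,2K]$ repeatedly, down to *cells* $(j,j+1]$. For an integer $u\ge-1$, the *depth* of one of the resulting dyadic intervals $I$ is

$$\max_{s\in\mathcal T\cap I}\{\gamma(s)+u-\psi(s)\}.$$

Let $M(u)$ be the number of these intervals, of all lengths, whose depth lies in $[-2,10|I|]$.

PROPOSITION 3.4. *We have*

$$P(O^+)\le\frac Cze^{-z^2/2}\Big\{1+\sum_{u\ge-1}e^{-u/2}M(u)\Big\},\qquad P(O^-)\le\frac Cze^{-z^2/2}.$$

PROOF. Let $O_{j,u}$ be the event that $B_\sigma-\gamma(\sigma)\in[u,u+1)$ for some $\sigma\in(j,j+1]$. Let $P^j$ give $B$ the drift $\theta=z/\sqrt j\in[1/2,1]$. We first show that, for any event $H$ determined by the increments of $B$ on $[K,j+1]$,

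$$P(O_{j,u}\cap H)\le\frac Cze^{-z^2/2-u/2}P^j(H)^{1/2}.\tag{3.11}$$

Let $V$ be the oscillation of $B$ on $[j,j+1]$. On $O_{j,u}$,

$$dP/dP^j=\exp\{-\theta B_{j+1}+\theta^2(j+1)/2\}\le Ce^{-z^2/2-u/2+V}.$$

Given the increments after time $K$, the event $O_{j,u}$ confines $B_K$ to an interval of length $2+2V$. The variable $B_K$ is independent of those increments and has density at most $1/z$. The Cauchy–Schwarz inequality, applied to $E^j[(1+V)e^V;H]$, now gives (3.11).

Fix $u$, and consider the part of $O^+$ on which $B_\sigma-\gamma(\sigma)\in[u,u+1)$. The cell containing $\sigma$ has depth at least $-2$. Call $I$ *deep* if its depth exceeds $10|I|$. At most $M(u)$ of the possible cells are not deep. For these we use (3.11) with $H$ the sure event.

From each deep cell, ascend through its dyadic ancestors for as long as they are deep. Call the last deep interval reached its *root*. A root is either $(K,2K]$ or one half of an interval counted by $M(u)$. So there are at most $1+2M(u)$ roots.

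Among the cells with a given root, let $j_0$ index the leftmost and let $j$ index another. The smallest dyadic interval containing both has halves of length $\ell>(j-j_0)/2$, and its left half is deep. That half contains a fixed $s\in\mathcal T$ with $\psi(s)<\gamma(s)+u-10\ell$. If $\sigma$ lies in cell $j$, then

$$B_\sigma-B_s\ge9\ell,\qquad j+1-s\le2\ell.$$

The event that $B$ rises this much between times $s$ and $j+1$ has $P^j$-probability at most $2e^{-(j-j_0)}$. Summing (3.11), we see that each root contributes at most $Cz^{-1}e^{-z^2/2-u/2}$. Summation over $u$ proves the first assertion.

For $O^-$, again fix $u$. Necessarily $\psi(\sigma)\ge\gamma(\sigma)+u-1$. Let $s$ be the first point of $\mathcal T$ with this property, and let it lie in cell $j_0$. If $\sigma$ lies in a cell $j>j_0$, then $B_s\ge\gamma(s)+u-2$. Hence

$$B_\sigma-B_s\le\gamma(\sigma)-\gamma(s)+3\le\theta(\sigma-s)/\sqrt2+3.$$

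Under drift $\theta\ge1/2$, this holds for some $\sigma\in(j,j+1]$ with probability at most $Ce^{-c(j-j_0)}$. Sum (3.11) over $j\ge j_0$ and then over $u$. □

PROOF OF THEOREM 3.2. By Proposition 3.1, only the scales in $\mathcal N$ need to be considered. Let $N_1$ be the smallest of them. Fix a power of 2, say $L_1\ge2K$, that is large in terms of $p$ and $z$, and put

$$b=N_1/L_1,\qquad \mathcal L=\{N/b:N\in\mathcal N\},\qquad \bar L=2\max\mathcal L,\qquad \omega=\sqrt{L_1/K}.$$

Then $\bar L\le2z^CL_1$, while $b\to\infty$ as $n_0\to\infty$. All terms $o(1)$ below refer to this limit and are uniform over cycle models.

*Reduction to a boundary problem.* Apply Proposition 3.2 independently to the first $\bar L$ blocks of $b$ cycles. We obtain variables $g_l$ and, independent of them, independent and identically distributed pairs $(D_l,D_l^*)$. Put

$$G_l=g_1+\dots+g_l,\qquad V_l=D_1+\dots+D_{l-1}+D_l^*-t.$$

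By the central limit theorem and quantile coupling, there is a Brownian motion $B$, independent of the pairs, with $\max_{l\le\bar L}|G_l-B_l|\to0$ in probability. Hoeffding's maximal inequality then shows that

$$|g_l|\le\omega/3,\qquad |G_l-B_l|\le\omega/3,\qquad \max_{(l-1)b<n\le lb}|\Xi_n/\sqrt b-B_l|\le\omega/2\tag{3.12}$$

for all $l\le\bar L$, except with probability $C\bar Le^{-cL_1/K}+o(1)$. We choose $L_1$ so that the first term is at most $e^{-z^2}$ and so that $z/\sqrt{L_1}\le\omega/2$.

Say that block $l$ *crosses* if $T_{n-1}+\eta_n>t$ for some $n$ in it. By Proposition 3.2, with probability $1-o(1)$, the maximum of $T_{n-1}+\eta_n-t$ over each block $l$ lies between the two numbers

$$V_l+aG_{l-1}\pm(|ag_l|+\bar Lw).$$

For $l\ge2$, the variables $V_l+aG_{l-1}\pm|ag_l|$ contain $D_1$ as an independent summand. If $w>0$, each therefore falls in $[-\bar Lw,\bar Lw]$ with probability at most $(2\bar L+1)\varepsilon_b=o(1)$. So the term $\bar Lw$ may be dropped in deciding signs. By (3.12), outside an event of probability $e^{-z^2}+o(1)$, we have for $2\le l\le\bar L$

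$$\begin{aligned}\text{block }l\text{ crosses}&\ \Rightarrow\ V_l+aB_l+|a|\omega>0,\\ \text{block }l\text{ does not cross}&\ \Rightarrow\ V_l+aB_l-|a|\omega\le0.\end{aligned}\tag{3.13}$$

Outside the same event, if $\tau$ is in a block $l>L_1$ and $\Xi_\tau\ge z\sqrt\tau$, then $B_l\ge z\sqrt l-\omega$.

If $a\ne0$, put $\psi_l=-V_l/a$. If $a=0$, put $\psi_l=+\infty$ when $V_l>0$ and $\psi_l=-\infty$ otherwise. For $L\in\mathcal L$, consider the indices $L<l\le2L$. Divide time by $L/K$ and space by $\sqrt{L/K}$, which is at least $\omega$.

By (3.13), the event $\{Lb<\tau\le2Lb,\ \Xi_\tau\ge z\sqrt\tau\}$ then implies $O^+$ if $a>0$ and $O^-$ if $a\le0$. The boundary is independent of $B$, so Proposition 3.4 applies conditionally on it. If $a\le0$, summing over the at most $C\log z$ members of $\mathcal L$ completes the proof.

*Counting intervals when $a>0$.* Let $M_L(u)$ be the count $M(u)$ for the boundary belonging to $L$, and put $R_l=(D_1+\dots+D_l)/(az)$. For $n=1,2,4,\dots,K$, the dyadic intervals of length $K/n$ correspond to the ranges

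$$jL/n<l\le(j+1)L/n,\qquad n\le j<2n.$$

Over such a range, $\max_lV_l/(az)=R_{jL/n}+Y_j$. Here $Y_j$ is independent of $R_{jL/n}$, and its law does not depend on $j$. The function $\sqrt l$ varies by at most $\sqrt L/n$ over the range. So, if the interval is counted in $M_L(u)$, then

$$\big|R_{jL/n}+\sqrt{jL/n}+Y_j+uz^{-1}\sqrt{L/K}\big|\le16\sqrt L/n.$$

Integrating over the common law of the $Y_j$, we find that the expected number of such $j$ is at most $16U(L,n)$. Proposition 3.3 gives, uniformly in $u$,

$$\sum_{L\in\mathcal L}EM_L(u)\le C\sum_{n=1,2,4,\dots,K}\big(n^{1/2}+n^{7/16}\log z\big)\le C(z+z^{7/8}\log z)\le Cz.$$

This cancels the factor $1/z$ in Proposition 3.4. The scales in $\mathcal N$ thus contribute at most $Ce^{-z^2/2}+e^{-z^2}+o(1)$. The theorem follows on taking $n_0$ large. □

PROOF OF THEOREM 3.1. Fix $0<z'<z$. By (2.1) and (2.2), an error with $\tau$ large requires $|\Xi_{\tau^c}|>z'\sqrt{\tau^c}$ for some coordinate $c$ with $\tau^c=\tau$. Apply Theorem 3.2 to each coordinate, with $\xi$ and with $1-\xi$. Letting $z'\uparrow z$ gives the upper bound.

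For the lower bound, take $E=\{1,2,3\}$ and $J_0=1$, with

$$p_{12}=p,\qquad p_{13}=1-p,\qquad p_{21}=p_{31}=1.$$

Fix $n_0$, a level $t>z^2/2$ and small positive numbers $\theta_1,\dots,\theta_d$. Let $\phi_2$ and $\phi_3$ be the point masses at

$$\big(\theta_c(\xi-p)/\sqrt v-\Psi(\theta_c)\big)_{c\le d}$$

for $\xi=1$ and $\xi=0$, respectively. Let $\phi_1$ put mass $1-\epsilon$ at the origin and mass $\epsilon$ at $(h,\dots,h)$.

First take $\epsilon=0$. After $n$ cycles, coordinate $c$ equals the log likelihood ratio $\theta_c\Xi_n-n\Psi(\theta_c)$. Passage over $t$ is certain under $P_{\theta_c}$, and the overshoot is $O(\theta_c)$. A change of measure gives $P(\tau^c<\infty)\to e^{-t}$ as $\theta_c\to0$. The same limit holds conditionally on any fixed number of initial cycles.

Every event determined by $(\xi_k)$ can be approximated by one that depends on finitely many cycles. Choosing $\theta_1,\theta_2,\dots$ successively small enough, we can therefore make the probability of $O=\{\min_c\tau^c<\infty\}$ arbitrarily close to $1-(1-e^{-t})^d$.

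At a passage time $n=\tau^c$,

$$\Xi_n>\frac{t+n\Psi(\theta_c)}{\theta_c}\ge\frac{2\sqrt{tn\Psi(\theta_c)}}{\theta_c}=\sqrt{2tn}\,\{1+O(\theta_c)\}.$$

Also $n>n_0$ when $\theta_c$ is small. Since $\sqrt{2t}>z$, (2.1) shows that the interval misses $p$ on $O$.

Now take $\epsilon>0$, keeping $\tau^c$ and $O$ as just defined. Let $\Gamma$ be the number of departures from state 1 that precede the first jump of size $h$. It is geometric and independent of $(\xi_k)$. For large $h$ every coordinate has positive drift, so $N(t)<\infty$ almost surely. As $h\to\infty$, the observed count equals $\min(\Gamma,\tau^1,\dots,\tau^d)$ with probability tending to 1.

As $\epsilon\to0$, $\Gamma\to\infty$ in probability and $\Xi_\Gamma/\sqrt\Gamma$ is asymptotically standard normal. It is asymptotically independent of $O$, by the same approximation with finitely many cycles. The error probability therefore approaches $P(O)+\alpha\{1-P(O)\}$. Letting $t\downarrow z^2/2$ completes the proof. □

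**4. Remarks and generalizations.** The loss in Theorem 3.1 requires negative increments. If Definition 2.1 is restricted to increments in $R_+^d$, the worst error is exactly $\alpha$, for every $d$. This is an instance of the familiar ordering argument for sequential binomial sampling [compare Jennison and Turnbull (1983)], and we include it only for comparison.

Generate the cycles from two independent lists, one for successes and one for failures, and condition on the lists. Sampling then continues while the pair of success and failure counts stays in a fixed lower set of the lattice. No exit point of such a set exceeds another strictly in both coordinates.

Let $(x,y)$ be an exit point, and suppose that the path exits at $(x',y')$ with $x'-y'\ge x-y$. Then the first $x+y$ trials contain at least $x$ successes. Otherwise the path would pass through $(x-r,y+r)$ for some $r\ge1$, and $(x',y')$ would be strictly above or strictly below $(x,y)$ in both coordinates. It follows that the fixed-sample binomial tail probability, evaluated at the exit point, is at most $\alpha/2$ with probability at most $\alpha/2$. The other tail is treated in the same way. By (2.1) and the normal approximation, the limiting error is at most $\alpha$. Constant sojourn times attain it.

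Theorem 3.1 also shows how much the intervals must be widened. For $\alpha\le1/2$, the least critical value $z$ that guarantees large-sample error at most $\alpha$ satisfies

$$z^2=2\log(d/\alpha)+O(1),$$

with the remainder bounded in terms of $p$. The fixed-sample value has $z^2=2\log(1/\alpha)-\log\log(1/\alpha)+O(1)$. The quantity $e^{-z^2/2}$ is the minimum Bayes factor of Edwards, Lindman and Savage (1963). Here it is, up to a constant, the worst frequentist error with one additive component. The number of components needed to raise the error to one half is of exact order $1/\{\alpha\sqrt{\log(1/\alpha)}\}$ as $\alpha\to0$.

One consequence holds without any restriction on the sample size. For fixed $p$, $d$, $\beta$ and $\beta'$,

$$\lim_{\alpha\to0}\ \sup P\big(N(t)<\infty,\ p\notin I_\alpha\big)=0.$$

Indeed, given $\delta>0$, Theorem 3.1 supplies $\alpha_1$ and $n_0$ for which errors with $\tau>n_0$ have probability less than $\delta$. The intervals are nested. Only finitely many posteriors have $\tau\le n_0$, and their intervals all contain $p$ when $\alpha$ is small. Thus a fixed number of additive components cannot force an error at every credibility level, as an unrestricted stopping rule can.

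Two questions remain open. We have not found the limiting constant, and the example suggests asking whether $e_1(\alpha)\sim e^{-z^2/2}$ as $\alpha\to0$. Also, our results concern a single transition probability. Simultaneous bands for the transition rates, which Phelan recommends, would need a version of Theorem 3.2 for the empirical process.

## REFERENCES

ANSCOMBE, F. J. (1952). Large-sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.* **48** 600–607.

ÇINLAR, E. (1972). Markov additive processes. I, II. *Z. Wahrsch. Verw. Gebiete* **24** 85–93, 95–121.

EDWARDS, W., LINDMAN, H. and SAVAGE, L. J. (1963). Bayesian statistical inference for psychological research. *Psychol. Rev.* **70** 193–242.

ESSEEN, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* **9** 290–308.

FELLER, W. (1971). *An Introduction to Probability Theory and Its Applications* **2**, 2nd ed. Wiley, New York.

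GUT, A. (2009). *Stopped Random Walks*, 2nd ed. Springer, New York.

JENNISON, C. and TURNBULL, B. W. (1983). Confidence intervals for a binomial parameter following a multistage test with application to MIL-STD 105D and medical trials. *Technometrics* **25** 49–58.

O'DONNELL, R. and SERVEDIO, R. A. (2007). Learning monotone decision trees in polynomial time. *SIAM J. Comput.* **37** 827–844.

PHELAN, M. J. (1990). Bayes estimation from a Markov renewal process. *Ann. Statist.* **18** 603–616.

ROBBINS, H. (1952). Some aspects of the sequential design of experiments. *Bull. Amer. Math. Soc.* **58** 527–535.

ROSENBAUM, P. R. and RUBIN, D. B. (1984). Sensitivity of Bayes inference with data-dependent stopping rules. *Amer. Statist.* **38** 106–109.

SHIN, J., RAMDAS, A. and RINALDO, A. (2019). On the bias, risk and consistency of sample means in multi-armed bandits. arXiv:1902.00746.

SIEGMUND, D. (1978). Estimation following sequential tests. *Biometrika* **65** 341–349.

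TITCHMARSH, E. C. (1986). *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford Univ. Press.

WALD, A. (1947). *Sequential Analysis*. Wiley, New York.

WOODROOFE, M. (1986). Very weak expansions for sequential confidence levels. *Ann. Statist.* **14** 1049–1067.
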